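\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ep}{\varepsilon}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\toD}{\stackrel{D^*}{\longrightarrow}}

\begin{document}

\title[Exact bandwidth conditions for the bootstrap $L_p$-statistic]{Exact bandwidth conditions for the bootstrap $L_p$-statistic of the kernel density estimator in the length-biased model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zamini \cite{Z} proved a central limit theorem for the bootstrap version of the $L_p$ error of Jones' density estimator for length-biased data. It requires $p>1$, a smooth compactly supported density that vanishes to high order at the origin, and a bandwidth $h_n\gg n^{-1/4}$. We prove the theorem conditionally on the sample, for all $1\le p<\infty$, and for densities that may have jumps, unbounded support and a positive limit at the origin. When the density behaves like $x^a$, $a\ge 0$, at the origin, our bandwidth conditions are also necessary, under mild assumptions on the kernel.
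\end{abstract}
\maketitle

\section{Introduction}
The global accuracy of a kernel estimator $f_n$ of a density $f$ is usually measured by a weighted integral of $|f_n-f|^p$, $1\le p<\infty$. Cs\"org\H{o} and Horv\'ath \cite{CH} showed that such integrals are asymptotically normal for complete samples, and Cs\"org\H{o}, Gombay and Horv\'ath \cite{CGH} did so for censored samples. Both papers use strong approximations. A second method, Poissonization, was developed by Horv\'ath \cite{H}, Beirlant and Mason \cite{BM}, and Gin\'e, Mason and Zaitsev \cite{GMZ}. Bootstrap central limit theorems for complete samples are due to Mojirsheibani \cite{M} and, with general weights, to Mojirsheibani and Pouliot \cite{MP}. Lee, Song and Whang \cite{LSW} used Poissonization to give sufficient conditions for the validity of the bootstrap for one-sided $L_p$ functionals of kernel-type estimators.

Under length-biased sampling, a unit is observed with probability proportional to its size; see Cox \cite{Cox} and Vardi \cite{V}. The kernel estimator for this model was proposed by Jones \cite{J}, and Fakoor and Zamini \cite{FZ} proved the asymptotic normality of its $L_p$ error. The work closest to ours is Zamini \cite[Theorem 2.1]{Z}, a central limit theorem for the bootstrap version of this error. That theorem assumes that $p>1$, that $f$ has bounded support and a bounded derivative, and that $f(x)=O(x^3)$. It also assumes that, for some $r>4$, the sampled distribution function is $O(x^{2r})$ at the origin and the bandwidth satisfies $n^{1/r}h_n\to\infty$.

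In this paper we find the exact range of bandwidths for that theorem. Suppose that $f(x)\sim f_0x^a$ as $x\downarrow0$. For $a\ge1$ the range is $n^{-2/3}\ll h_n\ll1$. For $a=0$, which includes the exponential and uniform densities, it is bounded on both sides:
\begin{align*}
(n^{-1}\log n)^{2/3}\ll h_n&\ll(\log n)^{-2} &&\text{if } 1\le p\le2,\\
n^{-(p+2)/(2p+2)}\ll h_n&\ll(\log n)^{-p} &&\text{if } p>2.
\end{align*}
Three effects produce these thresholds. The smallest observation receives a large weight, and it can contribute as much to the fluctuations as the rest of the sample. If $f(0+)>0$, the reciprocal of an observation has infinite variance, which destroys normality at large bandwidths. Finally, the plug-in centering is biased. The first two effects are caused by the length bias, and we show that no choice of centering removes them. The third disappears if one centers at the bootstrap median, and then $f$ needs no smoothness at all.

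Our proofs use Poissonization and one-dependent blocks, as in \cite{H,BM,GMZ,LSW}. The other borrowed tools are credited where they appear.

\section{Main results}
Let $F$ be a distribution function on $(0,\infty)$ with density $f$ and finite mean $\mu$, and put $f=0$ on $(-\infty,0]$. We observe independent variables $Y_1,\dots,Y_n$ with density $g(y)=yf(y)/\mu$ and distribution function $G$. With a kernel $K$ and a bandwidth $h=h_n$, Jones' estimator is
\[
f_n(x)=\frac1{nhv_n}\sum_{i=1}^n\frac1{Y_i}K\Big(\frac{x-Y_i}h\Big),\qquad v_n=\frac1n\sum_{i=1}^n\frac1{Y_i}.
\]
Let $J_1,J_2,\dots$ be independent and uniform on $\{1,\dots,n\}$, independently of the data. The bootstrap sample is $Y_{J_1},\dots,Y_{J_n}$, and $f_{n,n}$ and $v_{n,n}$ are computed from it by the same formulas. We write $P^*$, $E^*$, $\Var^*$ and $\Cov^*$ for operations conditional on $Y_1,\dots,Y_n$.

Fix $1\le p<\infty$ and $0<T\le\infty$. Let $N$ be standard normal, and put
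\[
q=\frac p2,\qquad c_p=E|N|^p,\qquad k_j=\int K^j,\qquad \sigma_1^2=\int\Cov(|N|^p,|N_u|^p)\,du .
\]
Here $(N,N_u)$ is a standard normal pair with correlation $k_2^{-1}\int K(t)K(t+u)\,dt$. The covariance is nonnegative, by its Hermite expansion, and it is positive near $u=0$. Hence $\sigma_1^2>0$. The bootstrap $L_p$-statistic and its plug-in centering and variance are
\begin{gather*}
I_{n,n}(p)=\int_0^T|f_{n,n}(x)-f_n(x)|^p(xv_n)^{q}|f_n(x)|\,dx,\\
\hat m(p)=c_pk_2^q\int_0^T|f_n|^{q+1},\qquad \hat\sigma^2(p)=\sigma_1^2k_2^p\int_0^T|f_n|^{p+2}.
\end{gather*}
For $K\ge0$ these are the quantities of \cite{Z}. The absolute values on $f_n$ make them well defined for signed kernels too. Set $\sigma^2=\sigma_1^2k_2^p\int_0^Tf^{p+2}$ and
\[
S_n=(nh)^{p/2}I_{n,n}(p),\qquad Z_n(c)=\big(h\hat\sigma^2(p)\big)^{-1/2}(S_n-c).
\]
We write $Z_n\toD N(0,1)$ if $\sup_z|P^*(Z_n\le z)-P(N\le z)|\to0$ in probability. This implies unconditional convergence in distribution.

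\medskip
\noindent\textbf{Assumptions}

\noindent\textbf{K(1).} $K$ is a bounded Borel function that vanishes outside $[-1,1]$, and $\int K=1$.

\noindent\textbf{K(2).} $K$ is nonnegative and continuous on $\mathbb R$, and $K(0)>0$.

\noindent\textbf{F(1).} $F(T)>0$, and $f(x)\le C\min(x^a,x^{-1})$ for all $x>0$, where $a\ge0$.

\noindent\textbf{F(2).} $\int_{\mathbb R}\big(f^{(p+2)/4}(x+t)-f^{(p+2)/4}(x)\big)^2dx=o(|t|^{1/2})$ as $t\to0$.

\noindent\textbf{F(3).} $x^{-a}f(x)\to f_0\in(0,\infty)$ as $x\downarrow0$.

\medskip
\noindent To state the conditions on the bandwidth, let
\[
\rho=\frac{(a+1)(p+2)}{(a+2)(p+1)},\qquad \ell_n=\begin{cases}\log n,&a=0,\\1,&a>0.\end{cases}
\]

\noindent\textbf{H(0).} $h\to0$ and $nh/\log n\to\infty$.

\noindent\textbf{H(1).} $n^\rho h\to\infty$.

\noindent\textbf{H(2).} $h\,\ell_n^{\max(p,2)}\to0$.

\noindent\textbf{H(3).} $nh^{3/2}/\ell_n\to\infty$.

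\medskip
\noindent The bias of $\hat m(p)$ is governed by the constant
\begin{equation}\label{gamma}
\gamma=p\Big\{\frac{p-2}6\,\frac{k_4}{k_2^2}+\frac{(p-2)(p-4)}{72}\,\frac{k_3^2}{k_2^3}+\frac{k_3}{2k_2}-\frac{p+2}8\,k_2\Big\}.
\end{equation}

\begin{theorem}\label{T1}
Let $1\le p<\infty$, and assume \textbf{K(1)}, \textbf{F(1)}, \textbf{F(2)} and \textbf{H(0)}.

\textup{(i)} If \textbf{H(1)}--\textbf{H(3)} hold, then
\begin{equation}\label{clt}
\big(h_n\hat\sigma^2(p)\big)^{-1/2}\big\{(nh_n)^{p/2}I_{n,n}(p)-\hat m(p)\big\}\toD N(0,1).
\end{equation}

\textup{(ii)} Assume also \textbf{K(2)}, \textbf{F(3)} and $\gamma\ne0$. Then \eqref{clt} holds if and only if \textbf{H(1)}--\textbf{H(3)} hold.
\end{theorem}

\begin{theorem}\label{T2}
Let $1\le p<\infty$, and assume \textbf{K(1)}, \textbf{F(1)} and \textbf{H(0)}.

\textup{(i)} If \textbf{H(1)} and \textbf{H(2)} hold and $\tilde m_n$ is a median of $S_n$ under $P^*$, then $Z_n(\tilde m_n)\toD N(0,1)$.

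\textup{(ii)} Assume also \textbf{K(2)} and \textbf{F(3)}. If $Z_n(m_n)\toD N(0,1)$ for some statistics $m_n=m_n(Y_1,\dots,Y_n)$, then \textbf{H(1)} and \textbf{H(2)} hold.
\end{theorem}

\begin{remark}
Every density of bounded variation satisfies \textbf{F(2)}, because the integral is then $O(|t|)$. The choice of $[-1,1]$ in \textbf{K(1)} is a normalization: the left side of \eqref{clt} is unchanged if $(K,h)$ is replaced by $(cK(c\,\cdot),ch)$. The hypotheses of \cite{Z}, where $F(T)>0$ is implicit, therefore imply those of Theorem \ref{T1}(i) with $a=3$. Gamma and Weibull densities with shape parameter $a+1\ge1$ satisfy \textbf{F(1)}--\textbf{F(3)}. If $a\ge1$, then $\rho>2/3$, and \textbf{H(0)}--\textbf{H(3)} reduce to $h\to0$ and $nh^{3/2}\to\infty$. If $a\ge p$, then Theorem \ref{T2}(i) needs only \textbf{H(0)}.
\end{remark}

\begin{remark}\label{Rg}
Under \textbf{K(2)}, $\gamma>0$ for every $p\ge2$. Indeed, the Cauchy--Schwarz inequality gives $t:=k_3/k_2^2>1$ and $k_4/k_2^3\ge t^2$, so that
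\[
\frac{\gamma}{pk_2}\ge\frac{(p-2)(p+8)}{72}t^2+\frac t2-\frac{p+2}8>\frac{(p-1)(p-2)}{72}.
\]
Since $\gamma/p$ is quadratic in $p$, it vanishes for at most two values of $p\in[1,2)$. For the Epanechnikov kernel there is no exception: $\gamma/(pk_2)$ increases on $[1,\infty)$ and equals $143/14112$ at $p=1$.
\end{remark}

We now describe the approximation used in the proofs. Dividing the data, $h$ and $T$ by $\mu$ changes neither the assumptions nor the conclusions, so from now on $\mu=1$. For $x>0$ define
\begin{gather*}
\ep=(nhx)^{-1/2},\qquad \alpha_i=\ep\,\frac x{Y_i}K\Big(\frac{x-Y_i}h\Big),\qquad s^2=\sum_i\alpha_i^2,\\
B=\ep\sum_i\alpha_i=v_nf_n(x),\qquad w=|B|,\qquad b=(hx)^{1/2}B .
\end{gather*}
We usually omit the argument $x$ and the symbol $dx$. Let $M_i=\#\{j\le n:J_j=i\}$ and $U=n^{1/2}(v_{n,n}-v_n)$. Then
\[
\tilde X:=v_{n,n}\ep^{-1}(f_{n,n}-f_n)=\sum_i(M_i-1)\alpha_i-bU/v_n,
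\]
and consequently
\begin{equation}\label{Sn}
S_n=v_{n,n}^{-p}v_n^{q-1}\int_0^T|\tilde X|^pw .
\end{equation}

Put $\lambda=1-(n^{-1}\log n)^{1/2}$, and let $\nu$ be a Poisson variable with mean $n\lambda$, independent of everything else. The counts $\xi_i=\#\{j\le\nu:J_j=i\}$ are independent Poisson variables with mean $\lambda$. With $\I=[2h,T)$, we approximate $\tilde X$ and $S_n$ by
\[
X=\sum_i(\xi_i-\lambda)\alpha_i,\qquad Q_n=\int_\I|X|^pw,
\]
and we write $m_n^*=E^*Q_n$. Finally, let
\[
y_n=n^{-1/(a+2)},\qquad \eta_n=h(nhy_n)^{-p-2}=(n^\rho h)^{-p-1},\qquad \Sigma_n^2=1+\eta_n .
\]
Thus \textbf{H(1)} says that $\eta_n\to0$.

\begin{proof}[Proof of Theorem \ref{T2}]
(i) Here $\Sigma_n\to1$, so $S_n=Q_n+o_p(h^{1/2})$ by Lemma \ref{Lapp}. Lemma \ref{Lclt} then gives
\begin{equation}\label{cltstar}
Z_n(m_n^*)\toD N(0,1).
\end{equation}
Hence every conditional median of $Z_n(m_n^*)$ tends to $0$ in probability, which proves (i).

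(ii) Suppose that \textbf{H(1)} fails, and pass to a subsequence on which $n^\rho h=O(1)$. On it \textbf{H(2)} holds and $\Sigma_n^2=O(\eta_n)$. Also $h/y_n\to0$, because $\rho>1/(a+2)$.

Let $Y_{(1)}<Y_{(2)}$ be the two smallest observations, and let $\xi_{(1)}$ be the count attached to $Y_{(1)}$. By \textbf{F(3)}, $nG(ty_n)\to f_0t^{a+2}/(a+2)$. So $(Y_{(1)},Y_{(2)})/y_n$ converges in law to the first two points of a Poisson process with intensity $f_0t^{a+1}$. With probability tending to one, the interval $[Y_{(1)}-h,Y_{(1)}+h]$ therefore lies in $\I$, and $Y_{(2)}-Y_{(1)}>2h$. This interval then contributes
\[
(1+o_p(1))\,k_{p+1}\,h(nhY_{(1)})^{-q-1}\,|\xi_{(1)}-\lambda|^p
\]
to $Q_n$, where the $o_p(1)$ term depends on the data only. The rest of $Q_n$ does not involve $\xi_{(1)}$. The same interval contributes $(1+o_p(1))k_{p+2}h(nhY_{(1)})^{-p-2}$ to $\int_0^Tw^{p+2}$. Together with Lemma \ref{Lsample}, this shows that $\hat\sigma^2(p)/\eta_n$ and its reciprocal are both $O_p(1)$.

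Since $(h\eta_n)^{1/2}=h(nhy_n)^{-q-1}$, Lemma \ref{Lapp} yields
\[
Z_n(m_n)=\vartheta_n|\xi_{(1)}-\lambda|^p+R_n+o_p(1).
\]
Here $\vartheta_n$ is a function of the data, $\vartheta_n$ and $1/\vartheta_n$ are $O_p(1)$, and $R_n$ is independent of $\xi_{(1)}$ under $P^*$. Along a further subsequence we can thus choose values of the data for which $\vartheta_n\to\vartheta\in(0,\infty)$ and the conditional law of $\vartheta_n|\xi_{(1)}-\lambda|^p+R_n$ tends to $N(0,1)$. The conditional laws of $R_n$ are then tight. So $N(0,1)$ has as a convolution factor the law of $\vartheta|\xi-1|^p$, where $\xi$ is Poisson with mean $1$. This contradicts Cram\'er's theorem \cite{Cr} that every factor of a normal law is normal or degenerate.

Now suppose that \textbf{H(2)} fails, and take the subsequence given by Lemma \ref{Llarge}. The conditional law of $(S_n-m_n^*)/\omega_n$ tends to that of $c_0\sigma N+\Upsilon$. By hypothesis and Lemma \ref{Lclt}, the conditional law of $(S_n-m_n)/\omega_n$ tends to that of $c_0\sigma N$. The two conditional characteristic functions have the same modulus. Hence $|Ee^{it\Upsilon}|=1$ for all $t$, which is impossible because $\Upsilon$ is nondegenerate.
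\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Under \textbf{H(1)} and \textbf{H(2)} we have \eqref{cltstar}, and Lemmas \ref{Lclt} and \ref{Lbias} give
\begin{equation}\label{split}
Z_n(\hat m(p))=Z_n(m_n^*)+(1+o_p(1))\,\frac{\beta_n}{\sigma h^{1/2}}+o_p(1),
\end{equation}
where $\beta_n$ is nonrandom. If \textbf{H(3)} also holds, then $\beta_n=o(h^{1/2})$ by Lemma \ref{Lbias}(i). This proves (i).

Conversely, assume \eqref{clt} and the hypotheses of (ii). Theorem \ref{T2}(ii) gives \textbf{H(1)} and \textbf{H(2)}, so \eqref{split} forces $\beta_n=o(h^{1/2})$. If \textbf{H(3)} failed, then $nh^{3/2}=O(\ell_n)$ along a subsequence. Lemma \ref{Lbias}(ii) would give $\liminf|\beta_n|/h^{1/2}>0$ on that subsequence, a contradiction.
\end{proof}

\section*{Appendix}
Throughout, $\mu=1$ and \textbf{K(1)}, \textbf{F(1)} and \textbf{H(0)} are in force. All statements hold equally along subsequences. Constants $C$ do not depend on $n$ or $x$. The symbols $O_p$ and $o_p$ refer to the joint law of the data and the resampling. We put
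\[
\phi(z)=p|z|^{p-1}\operatorname{sgn}z,\qquad V(x)=\ep^2\,\#\{i:|x-Y_i|\le h\},\qquad \bar V=EV.
\]

We first record some elementary bounds. By Rosenthal's inequality \cite{R}, for $r>0$ and real numbers $u_i$,
\begin{equation}\label{ros}
E^*\Big|\sum(\xi_i-\lambda)u_i\Big|^r+E^*\Big|\sum(M_i-1)u_i\Big|^r\le C_r\Big(\sum u_i^2\Big)^{r/2}.
\end{equation}
On $\I$ we have
\begin{equation}\label{basic}
|\alpha_i|\le C\ep,\qquad s^2\le CV,\qquad w\le\ep\sum|\alpha_i|\le sV^{1/2},\qquad ws^{p-2}\le CV^q .
\end{equation}
The last bound follows from the previous two because $p\ge1$. Where $s=0$ we have $w=0$, and terms with the factor $w$ are read as $0$. On $\I$ we also have $\bar V\le\frac3{2h}\int_{x-h}^{x+h}f$. This and the usual bound for binomial moments give
\begin{equation}\label{mom}
\bar V\le C\min(x^a,1),\qquad\int_\I\bar V\le C,\qquad EV^r\le C_r(\bar V^r+\bar V\ep^{2r-2})\quad(r\ge1).
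\end{equation}
Under $P^*$, $X(x)$ and $X(y)$ are independent if $|x-y|>2h$. So if $\Xi(x)$ is a function of $X(x)$ and the data, then
\begin{equation}\label{var}
\Var^*\int_\I\Xi\le4h\int_\I E^*\Xi^2 .
\end{equation}

Call a bounded sequence $x=x_n>0$ \emph{regular with level $\theta$} if
\[
h/x\to0,\qquad\ep\to0,\qquad f(x)\to\theta,\qquad\int_{-3}^3|f(x+hu)-\theta|\,du\to0 .
\]
A fixed Lebesgue point $x>0$ of $f$ is regular with level $f(x)$. Let $\tilde K$ be bounded and vanish outside $[-3,3]$, and let $j\ge0$. Along a regular sequence,
\begin{equation}\label{local}
\ep^2\sum_i\Big(\frac x{Y_i}\Big)^j\tilde K\Big(\frac{x-Y_i}h\Big)\longrightarrow\theta\int\tilde K\quad\text{in }L^r(P)\text{ for all }r<\infty .
\end{equation}
Indeed, the mean is $\int(1-hu/x)^{1-j}\tilde K(u)f(x-hu)\,du$, the variance is $O(\ep^2)$, and all moments are bounded. In particular $B\to\theta$, $V\to2\theta$ and $\ep^{2-j}\sum\alpha_i^j\to\theta k_j$ for $j=2,3,4$.

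\begin{lemma}\label{Ledge}
Let $\lambda\in[1/2,1]$ and $Z=\sum u_i(\xi_i-\lambda)$, where $\lambda\sum u_i^2=1$ and $\max|u_i|\le\delta\le2$. Put $\kappa_j=\lambda\sum u_i^j$ and $\Lambda(t)=\lambda\sum(1-\cos tu_i)$. For $y\in\mathbb R$ and $L\ge1$, with $C$ depending only on $p$,
\begin{equation}\label{e1}
|E\phi(Z+y)-E\phi(N+y)|\le C\delta e^{|y|},
\end{equation}
\begin{multline}\label{e2}
\Big|E|Z|^p-c_p\Big\{1+\frac{p(p-2)}{24}\kappa_4+\frac{p(p-2)(p-4)}{72}\kappa_3^2\Big\}\Big|\\
\le C\delta^3+C\delta^{p+1}\Big(L^{-p}+\sup_{1\le\delta t\le L}e^{-\Lambda(t)/10}\Big).
\end{multline}
In particular, $\big|E|Z|^p-c_p\big|\le C\delta^2$.
\end{lemma}

\begin{proof}
Note that $|\kappa_j|\le\delta^{j-2}$. By \eqref{ros} we may assume $\delta\le1$. Write $\zeta=1+it$. As in Pinelis \cite{Pi}, we use the Laplace inversion formula
\begin{equation}\label{lap}
z_+^r=\frac{\Gamma(r+1)}{2\pi}\int_{\mathbb R}e^{\zeta z}\zeta^{-r-1}dt,\qquad r>0 .
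\end{equation}
The function $\mathcal M(\zeta)=Ee^{\zeta Z}=\exp\{\lambda\sum(e^{\zeta u_i}-1-\zeta u_i)\}$ satisfies $|\mathcal M(\zeta)|\le Ce^{-\Lambda(t)/5}$. For $|t|\le\delta^{-1/3}$, Taylor's formula gives
\[
\mathcal M(\zeta)=e^{\zeta^2/2}\Big\{1+\frac{\kappa_3\zeta^3}6+\frac{\kappa_4\zeta^4}{24}+\frac{\kappa_3^2\zeta^6}{72}+O(\delta^3|\zeta|^9)\Big\}.
\]
For $|t|\le1/\delta$ we have $\Lambda(t)\ge t^2/3$. So the range $\delta^{-1/3}<|t|\le1/\delta$ contributes $O(\delta^3)$ to $\int|\mathcal M(\zeta)|\,dt$. The main terms of the expansion also contribute $O(\delta^3)$ on $|t|>\delta^{-1/3}$.

For $|t|>1/\delta$ we use a device of Esseen \cite{Es}. By Jensen's inequality,
\[
e^{-\Lambda(t)/10}\le\sum_{u_i\ne0}\lambda u_i^2\exp\Big(-\frac{1-\cos tu_i}{10u_i^2}\Big).
\]
Each exponential on the right has period greater than $1/\delta$, and its integral over a period is at most an absolute constant. Hence $e^{-\Lambda/10}$ has integral at most $C$ over every interval of length $1/\delta$. Summing over such intervals gives
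\[
\int_{|t|>1/\delta}|\mathcal M(\zeta)|\,|\zeta|^{-r-1}dt\le C_r\delta^{r+1}\Big(L^{-r}+\sup_{1\le\delta t\le L}e^{-\Lambda(t)/10}\Big).
\]

Now apply \eqref{lap} to $\pm Z$ with $r=p$. The Hermite polynomials $H_j$ satisfy $\zeta^je^{\zeta^2/2}=Ee^{\zeta N}H_j(N)$. For $j=3,4,6$, the mean $E|N|^pH_j(N)$ equals $0$, $c_pp(p-2)$ and $c_pp(p-2)(p-4)$ respectively. This proves \eqref{e2}. For $p>1$, \eqref{e1} follows by applying \eqref{lap} to $\pm(Z+y)$ with $r=p-1$. For $p=1$ it follows from the Berry--Esseen theorem.
\end{proof}

We apply Lemma \ref{Ledge} under $P^*$ to $Z=X/(\lambda^{1/2}s)$, with $\delta=\min(2,C\ep/s)$. For $|y|\le1$, \eqref{e1} gives $|E^*\phi(Z+y)|\le C(|y|+\delta)$. For $|y|>1$, \eqref{ros} gives the bound $C|y|^{p-1}$. Rescaling and using \eqref{basic}, we obtain on $\I$
\begin{equation}\label{phi}
w\,|E^*\phi(X+y)|\le C\big\{V^q(|y|+\ep)+\one_{p>2}V|y|^{p-1}\big\},\qquad y\in\mathbb R .
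\end{equation}

\begin{lemma}\label{Lsample}
The following statements hold.

\textup{(i)} $n^{-1}\sum Y_i^{-2}=O_p(\ell_n)$, and $U$ and $n^{1/2}(v_n-1)$ are $O_p(\ell_n^{1/2})$.

\textup{(ii)} With probability tending to one, $b^2\le ChV$ on $\I$.

\textup{(iii)} $\int_\I V^{p+2}=O_p(\Sigma_n^2)$ and $\int_\I V^{q+1}=O_p(\Sigma_n)$.

\textup{(iv)} $\sup_{x\le2h}w=O_p(1)$ and $\int_0^{2h}|\tilde X|^pw=O_p(h\ell_n^q)$.
\end{lemma}

\begin{proof}
For $0<\delta<1$ we have $P(\min Y_i\le2\delta y_n)\le C\delta^{a+2}$.

(i) For fixed $\delta$, $E[Y_1^{-2};Y_1>\delta y_n]=O(\ell_n)$ and $E[Y_1^{-1};Y_1\le\delta y_n]=O(n^{-1/2})$. Truncation and the inequalities of Markov and Chebyshev give the bounds on $\sum Y_i^{-2}$ and $v_n$. Also $E^*U^2\le n^{-1}\sum Y_i^{-2}$.

(ii) Divide $(0,\infty)$ into cells of length $2h$, with $G$-probabilities $g_j$, and let $k=\lceil4enh\sup g\rceil$. The probability that some cell holds at least $k$ observations is at most $\sum_j(eng_j/k)^k\le en2^{1-k}$, which tends to $0$ by \textbf{H(0)}. If no cell does, then $xV\le C$ for all $x$, so $b^2\le ChxV^2\le ChV$.

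(iii) Let $\I_\delta=\I\cap[\delta y_n,\infty)$. If $\min Y_i>2\delta y_n$, then $V=0$ on $\I\setminus\I_\delta$. By \eqref{mom} and the identity $ny_n^{a+2}=1$,
\begin{equation}\label{int}
\int_{\I_\delta}\bar V\ep^{2r}\le
\begin{cases}
C\delta^{-r}h(nhy_n)^{-r-1},&r>a+1,\\
C(nh)^{-r}\log(n/\delta),&r=a+1,\\
C(nh)^{-r},&0\le r<a+1.
\end{cases}
\end{equation}
Taking $r=p+1$ gives $E\int_{\I_\delta}V^{p+2}=O(\Sigma_n^2)$ for fixed $\delta$, which proves the first claim. The second follows from $(\int V^{q+1})^2\le\int V\cdot\int(V+V^{p+2})$.

(iv) For $x\le2h$ we have $w\le C(nh)^{-1}\sum_{Y_i\le3h}Y_i^{-1}$, and this bound has mean $CF(3h)/h=O(1)$. On the same range $s^2\le Cn^{-1}\sum Y_i^{-2}$ and $|b|\le2hw$. Now use \eqref{ros} and (i).
\end{proof}

When \textbf{H(1)} holds we use the following truncation. Choose $\delta_n\to0$ so slowly that $\delta_n\ge1/\log n$ and $\delta_n^{-k}\eta_n\to0$ for every $k$. Put $t_n=\max(2h,\delta_ny_n)$ and $\I'=[t_n,T)$. With probability tending to one, $V=0$ on $\I\setminus\I'$. By \eqref{int} and the definition of $\eta_n$,
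\begin{equation}\label{trunc}
\int_{\I'}\bar V\ep^{2p+2}\to0,\qquad \sup_{\I'}h^{1/2}\ep^{p+2}\to0,\qquad \one_{p>2}\int_{\I'}\bar V\ep^p=o\Big(h^{1/2}+\frac1{nh}\Big).
\end{equation}
For the last relation in the case $q=a+1$, note that then $\rho<1$ and $nh\ge n^{1-\rho}$ for large $n$.

By \eqref{mom}, $E(V+V^{p+2})\le C\bar V(1+\ep^{2p+2})$. By \eqref{trunc}, the function $\bar V(1+\ep^{2p+2})\one_{\I'}$ converges in $L^1(dx)$ to $2f\one_{(0,T)}$. This gives the following principle, valid under \textbf{H(1)}.

\smallskip
\noindent\textbf{(D)} \emph{Suppose that $|\Xi_n|\le C(V+V^{p+2})\one_{\I'}$ and that $\Xi_n(x)\to\Xi(x)$ in probability for almost every $x$, where $\Xi$ is nonrandom. Then $\int E|\Xi_n-\Xi|\to0$. The same holds if the majorant is increased by its translate by $hu$, for a fixed $u$.}

\smallskip
\noindent Indeed, $E|\Xi_n(x)-\Xi(x)|\to0$ for almost every $x$, because all moments of $V(x)$ and $V(x+hu)$ are bounded. It remains to apply dominated convergence with $L^1$-convergent majorants.

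\begin{lemma}\label{Lclt}
Under \textbf{H(1)}, $\hat\sigma^2(p)\to\sigma^2$ in probability, and
\[
(h\sigma^2)^{-1/2}(Q_n-m_n^*)\toD N(0,1).
\]
\end{lemma}

\begin{proof}
We may replace $\I$ by $\I'$. The first claim follows from \textbf{(D)}, applied to $w^{p+2}$, and Lemma \ref{Lsample}(i),(iv). Next,
\[
h^{-1}\Var^*Q_n=\int_{-2}^2\int\Cov^*\big(|X(x)|^p,|X(x+hu)|^p\big)\,w(x)w(x+hu)\,dx\,du,
\]
where $x$ and $x+hu$ range over $\I'$. The integrand is at most $C\{V(x)^{p+2}+V(x+hu)^{p+2}\}$ in absolute value. At a Lebesgue point $x$, \eqref{local} gives
\[
\sum_i\alpha_i(x)\alpha_i(x+hu)\to f(x)\int K(t)K(t+u)\,dt,
\]
and the coefficients $\alpha_i$ are uniformly $O(\ep)$. By the bivariate Lyapunov theorem and \eqref{ros}, the integrand tends in probability to $k_2^pf(x)^{p+2}\Cov(|N|^p,|N_u|^p)$. Apply \textbf{(D)} for each $u$, and then bounded convergence in $u$. This gives $h^{-1}\Var^*Q_n\to\sigma^2$ in probability.

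Split $\I'$ into consecutive intervals of length $2h$, the last possibly shorter. Let $\zeta_j$ be the integral of $(|X|^p-E^*|X|^p)w$ over the $j$th interval. Under $P^*$ the $\zeta_j$ are centered and one-dependent, and only finitely many are nonzero. By Chen and Shao \cite[Theorem 2.6]{CS}, the Kolmogorov distance of their standardized sum from $N(0,1)$ is at most $C(\Var^*Q_n)^{-3/2}\sum E^*|\zeta_j|^3$. H\"older's inequality gives
\[
h^{-3/2}\sum_jE^*|\zeta_j|^3\le Ch^{1/2}\int_{\I'}V^{3q+3}.
\]
The mean of the right side is at most $Ch^{1/2}\int_{\I'}\bar V(1+\ep^{3p+4})$, which tends to $0$ by \eqref{trunc}.
\end{proof}

\begin{lemma}\label{Lapp}
Under \textbf{H(2)}, $S_n=Q_n+o_p(h^{1/2}\Sigma_n)$.
\end{lemma}

\begin{proof}
By Lemma \ref{Lsample}, the factor in front of the integral in \eqref{Sn} is $1+o_p(h^{1/2})$, the integral over $(0,2h)$ is $o_p(h^{1/2})$, and $Q_n=O_p(\Sigma_n)$. It remains to compare $\int_\I|\tilde X|^pw$ with $Q_n$.

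Let $j_n=\lceil2(n\log n)^{1/2}\rceil$ and $\pi_n=j_n/n$, so that $\pi_n=o(h^{1/2})$. The event $\mathcal E=\{0\le n-\nu\le j_n\}$ has probability tending to one. Put
\[
D_k=\sum_{j=\nu+1}^{\nu+k}(\alpha_{J_j}-\bar\alpha),\qquad\bar\alpha=\frac1n\sum_i\alpha_i=n^{-1/2}b .
\]
Under $P^*$, $(D_k)$ is a centered random walk independent of $(\nu,X)$. On $\mathcal E$,
\begin{equation}\label{dec}
\tilde X=X+D_{n-\nu}-bW,\qquad W=\frac U{v_n}+\frac{\nu-n\lambda}{n^{1/2}}=O_p(\ell_n^{1/2}).
\end{equation}
The function $R(z,y)=|z+y|^p-|z|^p-\phi(z)y$ is nonnegative and convex in $y$. We have
\begin{equation}\label{three}
\int_\I|\tilde X|^pw-Q_n=\int_\I\phi(X)D_{n-\nu}w-W\int_\I\phi(X)bw+\int_\I R(X,D_{n-\nu}-bW)w .
\end{equation}
We estimate the three terms on $\mathcal E$, for data satisfying Lemma \ref{Lsample}(ii).

Each $\alpha_i$ is supported by an interval of length $2h$. So the conditional second moment of the first term, restricted to $\mathcal E$, is at most
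\[
\pi_nE^*\sum_i\Big(\int_\I\phi(X)\alpha_iw\Big)^2\le2h\pi_n\int_\I s^2w^2E^*\phi(X)^2\le Ch\pi_n\int_\I V^{p+2}=o_p(h\Sigma_n^2).
\]

Since $\ep|b|=n^{-1/2}w$, \eqref{phi} bounds the conditional mean of $\int_\I\phi(X)bw$ by $Cn^{-1/2}\int_\I V^{q+1}$. By \eqref{var}, its conditional variance is at most $Ch^2\int_\I V^{p+2}$. The second term in \eqref{three} is therefore
\[
O_p\big(\ell_n^{1/2}(n^{-1/2}+h)\Sigma_n\big)=o_p(h^{1/2}\Sigma_n).
\]

By convexity, the third term is at most $\int_\I R(X,2D_{n-\nu})w+\int_\I R(X,-2bW)w$. Integration of \eqref{phi} gives
\begin{equation}\label{Rb}
wE^*R(X,y)\le C\big\{V^q(y^2+\ep|y|)+\one_{p>2}V|y|^p\big\}.
\end{equation}
Given the data and $(\nu,X)$, the sequence $R(X,2D_k)$ is a submartingale. Hence $E^*[R(X,2D_{n-\nu});\mathcal E]\le E^*R(X,2D_{j_n})$. By \eqref{basic} and Rosenthal's inequality,
\begin{equation}\label{Dm}
E^*D_{j_n}^2+\ep E^*|D_{j_n}|\le C\pi_nV,\qquad E^*|D_{j_n}|^p\le C\pi_n^{\min(1,q)}V^q .
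\end{equation}
Because $D_{j_n}$ is independent of $X$, \eqref{Rb} now gives
\[
E^*\int_\I R(X,2D_{j_n})w\le C\pi_n\int_\I V^{q+1}=o_p(h^{1/2}\Sigma_n).
\]
Finally, fix $L$ and put $u=L\ell_n^{1/2}$. If $2|W|\le u$, then $R(X,-2bW)\le R(X,ub)+R(X,-ub)$. By \eqref{Rb}, \textbf{H(0)} and \textbf{H(2)},
\[
E^*\int_\I R(X,\pm ub)w\le C\big\{u^2h+un^{-1/2}+\one_{p>2}(u^2h)^q\big\}\int_\I V^{q+1}=o_p(h^{1/2}\Sigma_n).
\]
Since $L$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{Llarge}
Assume \textbf{K(2)} and \textbf{F(3)}, and suppose that \textbf{H(2)} fails. Then there are a subsequence, on which \textbf{H(1)} holds, and numbers $\omega_n>0$ with $h^{1/2}/\omega_n\to c_0\in[0,\infty)$, that have the following property. The conditional law of $(S_n-m_n^*)/\omega_n$ converges weakly, in probability, to the law of $c_0\sigma N+\Upsilon$, where $\Upsilon$ is nondegenerate and independent of $N$.
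\end{lemma}

\begin{proof}
Necessarily $a=0$ and $\ell_n=\log n$. Take a subsequence on which $h\ell_n^{\max(p,2)}$ is bounded away from $0$ and $\tau_n:=h\ell_n\to\tau\in[0,\infty]$. Then $\log(1/h)=o(\ell_n)$, and \textbf{H(1)} holds. Put $r_n=\tau_n$ if $\tau<\infty$, and $r_n=\tau_n^q$ if $\tau=\infty$.

\emph{Step 1: the variables $U$ and $W$.} Fix $\delta>0$. The sum $n^{-1}\sum Y_i^{-2}$, restricted to $Y_i>\delta n^{-1/2}$, has mean $(f_0/2+o(1))\ell_n$ and bounded variance. Restricted to $Y_i\ge\delta h$, it has mean $O(\log(1/h))$. Therefore
\begin{equation}\label{sq}
\frac1{n\ell_n}\sum_iY_i^{-2}\to\frac{f_0}2,\qquad\frac1{n\ell_n}\sum_{Y_i\ge\delta h}Y_i^{-2}\to0
\end{equation}
in probability. Also $\max Y_i^{-1}=O_p(n^{1/2})$. By Lyapunov's theorem, the conditional law of
\[
U_0=(n\ell_n)^{-1/2}\sum_{Y_i<h}(\xi_i-\lambda)/Y_i
\]
tends to $N(0,f_0/2)$ in probability. Since $Q_n$ involves only indices with $Y_i\ge h$, it is independent of $U_0$ under $P^*$. On $\mathcal E$,
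\[
n^{1/2}U=\sum_i(\xi_i-\lambda)Y_i^{-1}+\sum_{j=\nu+1}^n(Y_{J_j}^{-1}-v_n)-(\nu-n\lambda)v_n .
\]
The middle sum, restricted to $\mathcal E$, has conditional second moment at most $\pi_n\sum Y_i^{-2}$. By \eqref{sq}, both $U$ and $W$ are thus equal to $\ell_n^{1/2}(U_0+o_p(1))$.

\emph{Step 2: the integral over $\I$.} By \eqref{Dm}, the norm of $D_{n-\nu}$ in $L^p(\I,w\,dx)$ is $O_p(n^{-c})$ for some $c>0$. The norm of $X-bW$ is $O_p(\ell_n^{1/2})$. By \eqref{dec} and Minkowski's inequality,
\[
\int_\I|\tilde X|^pw=Q_n+r_n\Theta_n(\ell_n^{-1/2}W)+o_p(h^{1/2}),
\]
where
\[
\Theta_n(u)=r_n^{-1}\int_\I\big(|X-u\ell_n^{1/2}b|^p-|X|^p\big)w .
\]
Fix $u$, and restrict to data satisfying Lemma \ref{Lsample}(ii), so that $\ell_nb^2\le C\tau_nV$. By \eqref{var},
\[
\Var^*\Theta_n(u)\le Chr_n^{-2}(\tau_n+\tau_n^p)\int_\I V^{p+2}=o_p(1).
\]
The integrand of $E^*\Theta_n(u)$, including the factor $r_n^{-1}$, is at most $CV^{q+1}$ in absolute value. This follows from \eqref{phi} if $\tau<\infty$, and from \eqref{ros} if $\tau=\infty$.

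Let $\Delta(y)=E|N+y|^p-c_p$. This function is even, it is positive for $y\ne0$, and $\Delta(y)\sim qc_py^2$ as $y\to0$. At a Lebesgue point $x$, the integrand tends in probability to
\[
\begin{cases}
qc_pk_2^{q-1}u^2xf^{q+2},&\tau=0,\\
\tau^{-1}k_2^qf^{q+1}\Delta\big(u(\tau xf/k_2)^{1/2}\big),&0<\tau<\infty,\\
|u|^px^qf^{p+1},&\tau=\infty .
\end{cases}
\]
If $f(x)=0$, this follows from the bound $CV^{q+1}$. If $f(x)>0$ and $\tau<\infty$, integrate \eqref{e1} in $y$ and use \eqref{local}; the error is $O_p(\ep\tau_n^{-1/2})=o_p(1)$. If $\tau=\infty$, use \eqref{ros} and \eqref{local}.

By \textbf{(D)}, $\Theta_n(u)\to\Theta(u)$ in probability, where $\Theta$ is finite and nonrandom, $\Theta(0)=0$, and $\Theta(u)>0$ for $u\ne0$. The $\Theta_n$ are convex. For convex functions, pointwise convergence in probability is uniform on compact sets and the limit is convex (Pollard \cite{Po}). Hence $\Theta_n(\ell_n^{-1/2}W)=\Theta(U_0)+o_p(1)$.

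\emph{Step 3: the integral over $(0,2h)$.} For $0<y\le2$ we have $\alpha_i(hy)=(y/n)^{1/2}K(y-Y_i/h)/Y_i$. By \eqref{ros}, \eqref{sq} and the uniform continuity of $K$,
\[
\sup_{0<y\le2}E^*\Big|\sum_i(M_i-1)\alpha_i(hy)-y^{1/2}K(y)U\Big|^p=o_p(\ell_n^q).
\]
Moreover, $w(hy)\to f_0\int_{-1}^yK$ in $L^1(P)$, uniformly in $y$. Indeed, the mean of $w(hy)$ converges to this limit, the terms with $Y_i>n^{-1/2}$ have total variance $O(\ell_n/(nh^2))$, and the other terms have total mean $O(n^{-1/2}/h)$. Since $w=O_p(1)$ and $b=O_p(h)$ uniformly on $(0,2h)$, we obtain
\[
\int_0^{2h}|\tilde X|^pw=h\ell_n^q\big(c_K|U_0|^p+o_p(1)\big),\qquad c_K=f_0\int_0^1y^qK(y)^p\int_{-1}^yK(t)\,dt\,dy>0 .
\]

\emph{Step 4: conclusion.} Put $\omega_n=r_n+h\ell_n^q$. The ratio $h^{1/2}/\omega_n$ is bounded, so we may assume that $h^{1/2}/\omega_n\to c_0$ and $r_n/\omega_n\to t\in[0,1]$. The factor in front of the integral in \eqref{Sn} is $1+o_p(h^{1/2})$. Thus
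\[
\frac{S_n-m_n^*}{\omega_n}=\frac{Q_n-m_n^*}{\omega_n}+t\,\Theta(U_0)+(1-t)c_K|U_0|^p+o_p(1).
\]
The function $t\Theta(u)+(1-t)c_K|u|^p$ is continuous and not constant. Step 1 and Lemma \ref{Lclt} complete the proof.
\end{proof}

\begin{lemma}\label{Lbias}
Assume \textbf{F(2)} and \textbf{H(1)}. Then $m_n^*-\hat m(p)=\beta_n+o_p(h^{1/2})$, where $\beta_n$ is nonrandom and has the following properties.

\textup{(i)} $\beta_n=O(\ell_n/(nh))+o(h^{1/2})$.

\textup{(ii)} If \textbf{K(2)} and \textbf{F(3)} hold, $\gamma\ne0$ and $nh^{3/2}=O(\ell_n)$, then $\liminf nh|\beta_n|/\ell_n>0$.
\end{lemma}

\begin{proof}
Put $A=s^2/k_2$ and $\Pi(A,B)=|B|(A^q-|B|^q)$, and define
\[
\psi_1=w\big(\lambda^{-q}E^*|X|^p-c_ps^p\big),\qquad\psi=\psi_1+c_pk_2^q\,\Pi(A,B),\qquad\beta_n=\int_{\I'}E\psi .
\]
Since $1-\lambda=o(h^{1/2})$, Lemma \ref{Lsample} gives $m_n^*-\hat m(p)=\int_{\I'}\psi+o_p(h^{1/2})$. By \eqref{ros}, \eqref{basic} and Lemma \ref{Ledge},
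\begin{equation}\label{psi}
|\psi|\le CV^{q+1},\qquad|\psi_1|\le C\ep^2V^q .
\end{equation}

\emph{Step 1: fluctuations.} At Lebesgue points $\psi\to0$ in probability, so $\int_{\I'}E\psi^2\to0$ by \textbf{(D)}. The variable $\psi(x)$ is a function of the variables $Y_i\one\{|Y_i-x|\le h\}$, $i\le n$. Let $\pi(x)=P(|Y_1-x|\le h)$, so that $\sup\pi\to0$ and $\int\pi\le2h$.

Let $|x-y|>2h$, and let $g_1$ and $g_2$ be functions that vanish outside $[x-h,x+h]$ and $[y-h,y+h]$ respectively. Then $\Cov(g_1(Y_1),g_2(Y_1))=-Eg_1(Y_1)\,Eg_2(Y_1)$. For large $n$ we have $(Eg_1(Y_1))^2\le2\pi(x)\Var g_1(Y_1)$, and likewise for $g_2$. So the maximal correlation of $Y_1\one\{|Y_1-x|\le h\}$ and $Y_1\one\{|Y_1-y|\le h\}$ is at most $2(\pi(x)\pi(y))^{1/2}$. By Witsenhausen \cite{W}, the maximal correlation between the two coordinate sequences of $n$ independent copies of a pair equals that of one pair. The same bound therefore holds for the correlation of $\psi(x)$ and $\psi(y)$. Hence
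\[
\Var\int_{\I'}\psi\le4h\int_{\I'}E\psi^2+2\Big(\int_{\I'}(\pi E\psi^2)^{1/2}\Big)^2\le8h\int_{\I'}E\psi^2=o(h).
\]
This proves the first assertion of the lemma.

\emph{Step 2: the linear part of the mean.} For $\theta\ge0$ let $\Phi_\theta(t)=t^2(\theta+|t|)^{q-1}$. With $z=|t|/(\theta+|t|)$, its second derivative is
\[
(\theta+|t|)^{q-1}\{2+4(q-1)z+(q-1)(q-2)z^2\},
\]
which is nonnegative because $q\ge1/2$. So $\Phi_\theta$ is convex. Also $\Phi_\theta(2t)\le C\Phi_\theta(t)$. For $z\ge0$ and $z'\in\mathbb R$,
\begin{gather}
\Phi_\theta(z-\theta)\le C\big(z^{(q+1)/2}-\theta^{(q+1)/2}\big)^2,\label{h1}\\
|z^{q+1}-\theta^{q+1}-(q+1)\theta^q(z-\theta)|\le C\Phi_\theta(z-\theta),\label{h2}\\
|\Pi(z,z')-q\theta^q(z-z')|\le C\{\Phi_\theta(z-\theta)+\Phi_\theta(z'-\theta)\}.\label{h3}
\end{gather}
These are clear for $\theta=0$. Otherwise homogeneity reduces them to $\theta=1$. In that case they follow from Taylor's formula near $z=z'=1$, and from a comparison of growth rates elsewhere.

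On $\I$ define
\[
\Omega(x)=\int_{-1}^1\Phi_{f(x)}\big(f(x-hu)-f(x)\big)\,du+\frac{h\bar V}x .
\]
By \textbf{F(2)}, \eqref{h1} and \eqref{mom}, $\int_\I\Omega=o(h^{1/2})$. Up to errors $O(h\bar V/x)$, the quantities $EA$, $EB$ and $\bar V/2$ are integrals of $f(x-hu)$ against the kernels $K^2/k_2$, $K$ and $\frac12\one_{[-1,1]}$. Each of these kernels is bounded and has integral one. Jensen's inequality therefore gives, with $f=f(x)$,
\begin{equation}\label{jen}
\Phi_f(EA-f)+\Phi_f(EB-f)+\Phi_f(\bar V/2-f)\le C\Omega .
\end{equation}
For $|u|\le1$ we have $|\int_{\I'}\{f^{q+1}(x-hu)-f^{q+1}(x)\}dx|\le Ch$. Together with \eqref{h2}, this shows that $\int_{\I'}f^q(EA-f)$ and $\int_{\I'}f^q(EB-f)$ are $O(h+\int_\I\Omega)$. Consequently
\begin{equation}\label{bn}
\beta_n=\int_{\I'}\bar\psi+o(h^{1/2}),\qquad\bar\psi:=E\psi-qc_pk_2^qf^q(EA-EB).
\end{equation}

\emph{Step 3: proof of \textup{(i)}.} We claim that on $\I$
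\begin{equation}\label{glob}
|\bar\psi|\le C\big(\Omega+\ep^2\bar V^q+\one_{p>2}\bar V\ep^p\big).
\end{equation}
The term $E|\psi_1|$ obeys this bound by \eqref{psi}, using Jensen's inequality if $q\le1$ and \eqref{mom} if $q>1$. For the remaining part of $\bar\psi$ there are two cases.

Suppose first that $0<f\le\bar V\le4f$. By \eqref{h3} and \eqref{jen}, it suffices to bound $E\Phi_f(A-EA)$ and $E\Phi_f(B-EB)$. We have $\Phi_f(t)\le C(f^{q-1}t^2+\one_{p>2}|t|^{q+1})$ and $\Var A\le C\ep^2\bar V$. For $q>1$, Rosenthal's inequality gives
\[
E|A-EA|^{q+1}\le C\{(\ep^2\bar V)^{(q+1)/2}+\bar V\ep^p\}\le C(\ep^2\bar V^q+\bar V\ep^p).
\]
The same estimates hold for $B$, and \eqref{glob} follows.

Otherwise $f^{q+1}+\bar V^{q+1}\le C\Phi_f(\bar V/2-f)\le C\Omega$. By \eqref{psi} and \eqref{mom},
\[
|\bar\psi|\le C(f^{q+1}+EV^{q+1})\le C(\Omega+\bar V\ep^p).
\]
If $q\le1$, then $\bar V\ep^p\le\bar V^{q+1}+\ep^2\bar V^q$. This proves \eqref{glob} in the second case.

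By \eqref{mom}, the integral of $\bar V^q/x$ over $[t_n,1]$ is $O(\ell_n)$. By the Cauchy--Schwarz inequality, its integral over $[L,\infty)$ is at most $CL^{-1/2}$ for $L\ge1$. Now (i) follows from \eqref{bn}, \eqref{glob} and \eqref{trunc}.

\emph{Step 4: the local constant.} Assume \textbf{K(2)}, and let $x=x_n$ be regular with level $\theta>0$. By \eqref{local}, the cumulants of $Z=X/(\lambda^{1/2}s)$ satisfy
\[
\ep^{-2}\kappa_4\to\frac{k_4}{\theta k_2^2},\qquad\ep^{-2}\kappa_3^2\to\frac{k_3^2}{\theta k_2^3}
\]
in probability. The error in \eqref{e2} is $o_p(\ep^2)$. This is immediate if $p>1$. For $p=1$, \eqref{local} gives
\[
\ep^2\sum_i\{1-\cos(t\alpha_i/\ep)\}\to\theta\int\{1-\cos(tK(u))\}\,du
\]
in probability. The convergence is uniform for $t$ in compact sets, because the left side is Lipschitz in $t$ with constant $CV$. The limit is positive for $t\ne0$, by \textbf{K(2)}. Hence the supremum in \eqref{e2} tends to $0$ in probability for every $L$, as required. By \eqref{psi}, $\ep^{-2}\psi_1$ is uniformly integrable. Therefore
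\begin{equation}\label{c1}
\ep^{-2}E\psi_1\to c_pk_2^q\theta^q\Big\{\frac{p(p-2)}{24}\,\frac{k_4}{k_2^2}+\frac{p(p-2)(p-4)}{72}\,\frac{k_3^2}{k_2^3}\Big\}.
\end{equation}

A direct computation gives
\[
\ep^{-2}\big(\Var A,\ \Cov(A,B),\ \Var B\big)\to\theta\,\big(k_4/k_2^2,\ k_3/k_2,\ k_2\big).
\]
By Rosenthal's inequality, the $r$th absolute central moments of $A$ and $B$ are $O(\ep^r)$. Also $d_n:=|EA-f|+|EB-f|\to0$. Expanding $\Pi$ to second order at $(f,f)$, we find that
\begin{multline}\label{c2}
E\Pi(A,B)-qf^q(EA-EB)\\
=\ep^2\theta^q\Big\{\frac{q(q-1)}2\,\frac{k_4}{k_2^2}+q\,\frac{k_3}{k_2}-\frac{q(q+1)}2\,k_2+o(1)\Big\}+O(f^{q-1}d_n^2).
\end{multline}
By \eqref{jen}, the last term is eventually at most $C\Omega$ in absolute value, with $C$ independent of the sequence. The constants in braces in \eqref{c1} and \eqref{c2} add up to the constant $\gamma$ of \eqref{gamma}.

Put $\gamma'=c_pk_2^q\gamma$. For a sufficiently large constant $C_0$, define
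\[
\chi_n=\ep^{-2}\Big(|\bar\psi-\gamma'f^q\ep^2|-C_0\Omega-C_0\one_{p>2}\bar V\ep^p\Big)_+ .
\]
By \eqref{glob}, $\chi_n\le C(\bar V^q+f^q)$. Moreover $\chi_n(x_n)\to0$ along every regular sequence. For positive levels this follows from \eqref{c1} and \eqref{c2}, and for level $0$ from the preceding bound.

\emph{Step 5: proof of \textup{(ii)}.} Now $h^{1/2}=O(\ell_n/(nh))$. If $a>0$, then $\int_{\I'}\chi_n/x\to0$, by dominated convergence and the tail bound of Step 3. By \eqref{bn} and \eqref{trunc},
\[
nh\,\beta_n\to\gamma'\int_0^Tf^q(x)\,\frac{dx}x\ne0 .
\]

Let $a=0$. Then $nh^2\to0$, $h/t_n\to0$, and $t_n<1/(nh)$ for large $n$. Also $nh\ge n^{1/4}$ for large $n$, by \textbf{H(1)}. Put $\I''=[1/(nh),T)$. For $0<y<1$ the sequence $x_n=(nh)^{-y}$ is regular with level $f_0$. This substitution and bounded convergence give $\int_{\I''}\chi_n/x=o(\log n)$. Hence
\begin{equation}\label{main}
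\int_{\I''}\bar\psi=\big(\gamma'f_0^q+o(1)\big)\frac{\log(nh)}{nh}.
\end{equation}

It remains to consider $[t_n,1/(nh))$, where $|\bar\psi|\le C(1+\bar V\ep^p)$ by \eqref{psi} and \eqref{mom}. If $p<2$, the integral of this bound is $O(1/(nh))$. If $p>2$, it is $O(1/(nh))+o(h^{1/2})$ by \eqref{trunc}. In both cases it is negligible compared with \eqref{main}.

If $p=2$, then $\psi_1=0$ and $\Pi(A,B)=AB-B^2$. Because $h/t_n\to0$, we have $E\sum\alpha_i^j=\ep^{j-2}(f_0k_j+o(1))$ uniformly on $[t_n,1/(nh))$. So, uniformly on this interval,
\[
\bar\psi=k_2\{\Cov(A,B)-\Var B\}+O(1)=\ep^2\big(\gamma'f_0+o(1)\big)+O(1).
\]
By Remark \ref{Rg}, $\gamma'>0$. The interval therefore contributes at least $-C/(nh)$, while \eqref{main} is positive. This proves (ii) in every case.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BM} Beirlant, J. and Mason, D. M. On the asymptotic normality of $L_p$-norms of empirical functionals. \emph{Math. Methods Statist.} \textbf{4}: 1--19 (1995).
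\bibitem{CS} Chen, L. H. Y. and Shao, Q.-M. Normal approximation under local dependence. \emph{Ann. Probab.} \textbf{32}: 1985--2028 (2004).
\bibitem{Cox} Cox, D. R. Some sampling problems in technology. In \emph{New Developments in Survey Sampling} (N. L. Johnson and H. Smith, eds.). Wiley, New York (1969).
\bibitem{Cr} Cram\'er, H. \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Math. Z.} \textbf{41}: 405--414 (1936).
\bibitem{CGH} Cs\"org\H{o}, M., Gombay, E. and Horv\'ath, L. Central limit theorems for $L_p$ distances of kernel estimators of densities under random censorship. \emph{Ann. Statist.} \textbf{19}: 1813--1831 (1991).
\bibitem{CH} Cs\"org\H{o}, M. and Horv\'ath, L. Central limit theorems for $L_p$-norms of density estimators. \emph{Probab. Theory Related Fields} \textbf{80}: 269--291 (1988).
\bibitem{Es} Esseen, C. G. On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{5}: 210--216 (1966).
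\bibitem{FZ} Fakoor, V. and Zamini, R. $L_p$ distance for kernel density estimator in length-biased data. \emph{Comm. Statist. Theory Methods} \textbf{46} (2017).
\bibitem{GMZ} Gin\'e, E., Mason, D. M. and Zaitsev, A. Yu. The $L_1$-norm density estimator process. \emph{Ann. Probab.} \textbf{31}: 719--768 (2003).
\bibitem{H} Horv\'ath, L. On $L_p$-norms of multivariate density estimators. \emph{Ann. Statist.} \textbf{19}: 1933--1949 (1991).
\bibitem{J} Jones, M. C. Kernel density estimation for length biased data. \emph{Biometrika} \textbf{78}: 511--519 (1991).
\bibitem{LSW} Lee, S., Song, K. and Whang, Y.-J. Testing for a general class of functional inequalities. \emph{Econometric Theory} \textbf{34}: 1018--1064 (2018).
\bibitem{M} Mojirsheibani, M. Some approximations to $L_p$-statistics of kernel density estimators. \emph{Statistics} \textbf{41}: 203--220 (2007).
\bibitem{MP} Mojirsheibani, M. and Pouliot, W. Weighted bootstrapped kernel density estimators in two-sample problems. \emph{J. Nonparametr. Stat.} \textbf{29}: 61--84 (2017).
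\bibitem{Pi} Pinelis, I. Positive-part moments via the Fourier--Laplace transform. \emph{J. Theoret. Probab.} \textbf{24}: 409--421 (2011).
\bibitem{Po} Pollard, D. Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} \textbf{7}: 186--199 (1991).
\bibitem{R} Rosenthal, H. P. On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. \emph{Israel J. Math.} \textbf{8}: 273--303 (1970).
\bibitem{V} Vardi, Y. Nonparametric estimation in the presence of length bias. \emph{Ann. Statist.} \textbf{10}: 616--620 (1982).
\bibitem{W} Witsenhausen, H. S. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} \textbf{28}: 100--113 (1975).
\bibitem{Z} Zamini, R. A bootstrap approximation to $L_p$-statistic of kernel density estimator in length-biased model. arXiv:1705.09900 (2017).
\end{thebibliography}

\end{document}
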